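\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\rm T}}
\newcommand{\Tg}{T_{\rm grad}}
\newcommand{\Ki}{K_{\rm init}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\begin{document}

\title{Nesterov's Rate for the Output-Feedback Linear-Quadratic Regulator}
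\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The output-feedback linear-quadratic regulator (OLQR) is a nonconvex optimization problem over the stabilizing gains. Feng and Ni showed that a two-procedure Hessian-free method reaches an $\epsilon$-stationary point, with a second-order guarantee, in time $\cO(\epsilon^{-7/4}\log(1/\epsilon))$, provided that its iterates stay in certain convex sets and that it restarts a bounded number of times. We lower the exponent to $1/2$, the exponent of smooth convex optimization, and remove both provisos.

More precisely, we give a randomized momentum method that evaluates the cost and its gradient only at stabilizing gains and finds an $\epsilon$-stationary point in $c\sqrt{L_1D/\epsilon}$ expected steps. Here $L_1$ is the smoothness constant and $D$ bounds the diameter of the initial sublevel set. The factor $c$ is not explicit, but it depends only on the dimensions of the plant, and no nondegeneracy is assumed. Within $\cO(\epsilon^{-1/2})$ expected steps the method also ensures, with high probability, that the Hessian is at least $-\epsilon^{\theta}I$, for any fixed $\theta<1$; the earlier guarantee had $\theta=1/2$. The proof rests on Lipschitz descent fields of the cost whose constants are uniform over all plants. A family of four-state plants shows that the exponent $1/2$ is optimal for inertial methods. For state feedback (SLQR) we obtain the rate $\sqrt\kappa\log(1/\epsilon)$ from every stabilizing gain.

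\textbf{Keywords:} linear-quadratic regulator, accelerated optimization, second-order stationary point, Lipschitz stratification
\end{abstract}

\section{Introduction}

Policy gradient methods design a controller by improving its parameters one small step at a time. They need only the cost and its gradient, and they still apply when the controller sees part of the state and no Riccati equation is available. The linear-quadratic regulator is the standard problem on which their complexity is studied \cite{FP,Fazel}.

It is natural to ask how much momentum can save. For OLQR, Feng and Ni \cite[Theorem 9]{FN} adapted the method of \cite{CDHS18} and found a gain with $|\nabla f|\le\epsilon$ and $\nabla^2f\succeq-2\sqrt{L_2\epsilon}\,I$ in time
\begin{equation}\label{old}
\cO\Big(\Tg\,\frac{\Delta L_1^{1/2}L_2^{1/4}}{\epsilon^{7/4}}\log\frac{mr\sqrt{L_1\Delta}}{\delta\epsilon}\Big).
\end{equation}
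Here the gain has size $m\times r$, $\Delta$ is the initial gap, $L_1,L_2$ are smoothness constants, and $\delta$ is the failure probability. Their theorem assumes that the iterates, and the sublevel sets of the subproblems, stay in suitable subsets of the initial sublevel set. It also assumes a bound on the number of restarts. They ask whether a one-procedure accelerated framework exists. We show that a single momentum recursion, suitably restarted, needs none of these assumptions and runs in time $\cO(\epsilon^{-1/2})$.

\subsection{Related Works}

\noindent\textbf{Nonconvex acceleration:}
For first-order stationarity, the logarithm in the rate $\epsilon^{-7/4}$ can be removed \cite{LL}, and a Lipschitz third derivative gives $\epsilon^{-5/3}\log(1/\epsilon)$ \cite{CDHS17}. These exponents are optimal in high dimension \cite{Zhou,ZSS}. If the constants may depend on the dimension $d$, a Lipschitz $p$-th derivative gives $\cO(\epsilon^{-(p+1)/p})$ gradient queries \cite{ZSS}. The trapping algorithms of \cite{ZSS} find first-order KKT points on a cube with about $\epsilon^{-(d-1)/(p+1)}$ value queries. They need the objective on the whole cube and do not confine their queries to a sublevel set.

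\noindent\textbf{Semialgebraic optimization:}
On a fixed semialgebraic function, bounded trajectories of gradient descent and of constant-momentum methods have finite length, which yields an $\epsilon$-stationary point in $o(1/\epsilon)$ steps \cite{Josz,JLL}. This is the best exponent we know of for a local first-order method on a general OLQR instance. Cubic Newton steps under the Kurdyka--\L ojasiewicz property are studied in \cite{ZWL}. Lipschitz stratifications \cite{Most,Par,NV} have recently been used to analyze subgradient methods \cite{LS,CS}.

\noindent\textbf{State feedback LQR:}
The SLQR cost satisfies the Polyak--\L ojasiewicz (PL) condition \cite{FP}, which by itself does not permit acceleration \cite{YFL}. Accelerated rates are known locally \cite{FY}, or under quasar-convexity and aiming conditions \cite{HSS,GW,Her}. The rate in \cite[Theorem 6]{FN} requires a starting sublevel set that lies in a convex set of stabilizing gains.

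\medskip
Relative to this literature, our contributions are the following.
\begin{enumerate}
\item We prove that, away from a bounded number of exceptional values, each level of the LQR cost carries a Lipschitz descent field. The constants depend only on the dimensions (Theorem \ref{thm:field}). This property takes the place of convexity or aiming.

\item For OLQR, we find an $\epsilon$-stationary point in expected time $c\,\Tg\sqrt{L_1D/\epsilon}$ (Theorem \ref{thm:main}). The bound is nonasymptotic and uniform over plants. The curvature tolerance improves from $\epsilon^{1/2}$ to $\epsilon^{\theta}$ for any $\theta<1$, at the same order of cost and without Hessian-vector products. The dimension-free bound \eqref{old} can be kept at the same time, in expectation (Theorem \ref{thm:free}).

\item For SLQR, we obtain the accelerated linear rate from any stabilizing gain (Theorem \ref{thm:slqr}).

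\item We show that inertial methods need $\Omega(\epsilon^{-1/2})$ steps on OLQR plants of fixed size with bounded data (Theorem \ref{thm:lower}).
\end{enumerate}
Two limitations should be stated. First, we have no explicit bound on the dimensional factor $c$. Second, as in \cite{FN}, the subject is local first-order policy optimization. In fixed dimension, the trapping algorithms above, or algebraic elimination applied to the model \cite{BPR}, can depend more mildly on $\epsilon$. We make no claim against such methods or against Newton-type steps.

\textit{Notation}. Gains are identified with vectors of $\R^d$, $d=mr$. We write $|\cdot|$ for the Euclidean (Frobenius) norm, $\|\cdot\|$ for the operator norm, $\lambda_1$ for the smallest eigenvalue, and $\mathbb B(Z,\rho)$ for a closed ball. Logarithms are natural. In proofs, $\cO(\cdot)$ hides only absolute constants unless stated otherwise.

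\section{Problem Formulation}

Consider the system $\dot x=Ax+Bu$, $y=Cx$, with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{r\times n}$ and $\mathbb E\,x(0)x(0)^\T=\Sigma$. The feedback $u=-Ky$ gives the closed-loop matrix $A_K=A-BKC$. On the open set $\cS=\{K:A_K\text{ is Hurwitz}\}$ the cost is
\[
f(K)=\mathbb E\int_0^\infty(x^\T Qx+u^\T Ru)\,{\rm d}t .
\]
The OLQR problem is to minimize $f$ over $\cS$, and SLQR is the case $C=I$.

\begin{assumption}\label{ass}
$Q,R,\Sigma\succ0$, the matrix $C$ has rank $r$, and a gain $\Ki\in\cS$ is known.
\end{assumption}

The rank condition only removes redundant outputs.

\begin{lemma}[\cite{FP,FN}]\label{lem:basic}
Let $X_K,Y_K$ solve
\[
A_K^\T X_K+X_KA_K+Q+C^\T K^\T RKC=0,\qquad A_KY_K+Y_KA_K^\T+\Sigma=0 .
\]
Then
\[
f(K)=\Tr(X_K\Sigma)=\Tr\big(Y_K(Q+C^\T K^\T RKC)\big),\qquad \nabla f(K)=2(RKC-B^\T X_K)Y_KC^\T .
\]
The cost is a positive, smooth, rational function of $K$ and the plant data, and its sublevel sets are compact subsets of $\cS$.
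\end{lemma}

Put $f_0=f(\Ki)$ and $\cK=\{K\in\cS:f(K)\le2f_0\}$. The algorithms are given positive numbers $L_1,L_2,\Delta,D$ such that
\begin{equation}\label{data}
\begin{gathered}
\|\nabla^2f\|\le L_1\ \text{ and }\ \|\nabla^3f\|\le L_2\ \text{ on }\cK,\qquad f_0-\min f\le\Delta\le f_0,\\
D\ge\diam\{f\le f_0\},\qquad L_1D^2\ge\Delta .
\end{gathered}
\end{equation}
One may take $\Delta=f_0$; see \cite[Section 3]{FN} for explicit estimates of the other quantities. We set $L=2L_1$. As in \cite{FN}, time is measured in units of $\Tg$. Here this unit bounds the cost of evaluating $f$ and $\nabla f$, of one vector operation in $\R^d$, and of drawing one random vector.

\section{Properties of $f(K)$ and Its Level Sets}

\begin{definition}
A function $G=f+q$ is \emph{admissible} if $q\ge0$ is a polynomial of degree at most two with $\nabla^2q\preceq L_1I$.
\end{definition}

An admissible function satisfies $G\ge f$ on $\cS$ and $\|\nabla^2G\|\le L$ on $\cK$. The next lemma lets us use smoothness although $\cK$ is not convex.

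\begin{lemma}\label{lem:safe}
Let $G$ be admissible, $K\in\cS$ and $p\in\R^d$. If $G(K)+t\langle\nabla G(K),p\rangle+\frac L2t^2|p|^2<2f_0$ for all $t\in[0,1]$, then the segment $[K,K+p]$ lies in $\cK$.
\end{lemma}
\begin{proof}
Since $\cK$ is compact and contains $K$, there is a largest $t\le1$ with $[K,K+tp]\subset\cK$. Taylor's formula gives $f(K+tp)\le G(K+tp)<2f_0$. So $K+tp$ is interior to $\cK$, and $t=1$.
\end{proof}

In particular, if $G(K)<2f_0$, then the step from $K$ to $K-\nabla G(K)/L$ stays in $\cK$ and lowers $G$ by at least $|\nabla G(K)|^2/(2L)$.

\begin{theorem}[Lipschitz descent fields]\label{thm:field}
There is a constant $\Gamma=\Gamma(n,m,r)\ge1$ with the following property. Consider any plant of these dimensions, any admissible $G$ and any nonempty compact $U\subset\cS$. There is a nonempty set $\cV\subset\R$ of at most $\Gamma$ exceptional values such that, for every $a\in G(U)$, some field $v:U\to\R^d$ satisfies
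\begin{equation}\label{field}
\Lip(v)\le\Gamma,\qquad|v|\le\Gamma\diam U,\qquad
\big|\langle\nabla G,v\rangle-\dist(a,\cV)\big|\le\Gamma\,|G-a|\quad\text{on }U .
\end{equation}
\end{theorem}
\begin{proof}
See Section \ref{sec:app}.
\end{proof}

\begin{remark}
For a convex function, the field $v=K-K^*$ is $1$-Lipschitz and satisfies $\langle\nabla G,v\rangle\ge G-\min G$. Theorem \ref{thm:field} provides a substitute near each level, with the nearest exceptional value in the role of the minimum. The algorithms use none of $v$, $\cV$ and $\Gamma$.
\end{remark}

\section{Accelerated Optimization of the OLQR Problem}

Section \ref{sec:run} introduces the momentum procedure. Section \ref{sec:virial} shows that it descends quickly away from the exceptional values, and Section \ref{sec:nc} that it escapes saddle points. Section \ref{sec:frame} assembles the framework, and Section \ref{sec:free} adds a dimension-free bound.

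\subsection{Momentum Runs}\label{sec:run}

We use the frictionless recursion
\begin{equation}\label{step}
\hat K_j=K_j+\tau_jp_j,\qquad g_j=\nabla G(\hat K_j),\qquad
K_{j+1}=\hat K_j-\frac{g_j}L,\qquad p_{j+1}=p_j-(1-\tau_j)\frac{g_j}L,
\end{equation}
where the $\tau_j$ are independent and uniform on $[0,1]$. The random length makes the energy nonincreasing in expectation without convexity. This idea comes from continuized acceleration \cite{Even,HADHRW} and from \cite{CMO}. We use bounded lengths, compensated by the weight $1-\tau_j$, so that no step can leave $\cS$.

\begin{algorithm}[ht]
\caption{Momentum-Run, ${\rm MR}(G,K,h,k,\nu)$}\label{alg:mr}
\begin{algorithmic}[1]
\State \textbf{Given}: function $G$, gain $K$, target decrease $h$, length $k$, number of attempts $\nu$
\State \textbf{Result}: a gain $K'$ with $G(K')\le G(K)-h$, or \textsc{fail}
\For{each of $\nu$ independent attempts}
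\State Set $K_0=K$; draw $p_0$ uniformly from the sphere of radius $\sqrt{2h/L}$; draw $\tau_0,\dots,\tau_{k-1}$
\For{$j=0,\dots,k$}
\State $K_j'=K_j-\nabla G(K_j)/L$ and $E_j=G(K_j)-G(K)+h+\frac L2|p_j|^2$
\State \textbf{if} $G(K_j')\le G(K)-h$ \textbf{then return} $K_j'$ \Comment{the attempt succeeds}
\State \textbf{if} $E_j>8h$ \textbf{then} end this attempt \Comment{the attempt overheats}
\State \textbf{if} $j=k$ \textbf{then} end this attempt \Comment{the attempt stalls}
\State Compute $K_{j+1},p_{j+1}$ by \eqref{step}
\EndFor
\EndFor
\State \Return \textsc{fail}
\end{algorithmic}
\end{algorithm}

In every call of Algorithm \ref{alg:mr} we shall have
\begin{equation}\label{standing}
G\text{ admissible},\qquad a:=G(K)\le f_0,\qquad0<h\le f_0/16 .
\end{equation}
We assume \eqref{standing} in Lemmas \ref{lem:run}--\ref{lem:nc} and write $\omega=\sqrt{h/L}$. An index $j$ reached by an attempt is \emph{quiet} if the attempt neither succeeds nor overheats there. Thus an attempt stalls exactly when $0,\dots,k$ are all quiet.

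\begin{lemma}\label{lem:run}
The following assertions hold for each attempt.
\begin{enumerate}
\item The polygonal path $K_0,\hat K_0,K_1,\dots$ and the points $K_j'$ lie in $\cK$, and $G(K_j)\le a+15h$. If $j$ is quiet, then $|p_j|\le4\omega$. If moreover $j<k$, then $|g_j|\le6L\omega$ and $|G(\hat K_j)-a|\le17h$. In particular, the path has length at most $10k\omega$.
\item If the index $0$ is quiet, then $|\nabla G(K)|\le\sqrt2L\omega$.
\item Let $k\ge32$. Conditionally on $p_0$, with probability at least $1/48$ the attempt does not overheat and
\begin{equation}\label{good}
\tau_0\ge\frac1{48},\qquad\sum_{j<k}\min\{\tau_j,1-\tau_j\}\ge\frac k8 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Write $E_j=u+\pi$ with $u=G(K_j)-a+h$ and $\pi=\frac L2|p_j|^2$. Suppose inductively that $G(K_j)\le a+15h<2f_0$, so that $K_j'\in\cK$. Let $j$ be quiet. Since the gradient step misses the target,
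\[
|\nabla G(K_j)|^2<2Lu .
\]
For $j=0$ we have $u=h$, which proves assertion 2. In general $u>0$, so $\pi\le8h$ and $|p_j|\le4\omega$. Also $|\langle\nabla G(K_j),p_j\rangle|\le2\sqrt{u\pi}$.

Let $j<k$. Since $(\sqrt u+\sqrt\pi)^2\le2E_j\le16h$, Lemma \ref{lem:safe} applies to $[K_j,K_j+p_j]$. Taylor's formula then gives
\begin{equation}\label{twosided}
-2E_j\le u-2\sqrt{u\pi}-\pi\le G(\hat K_j)-a+h\le2E_j,\qquad
\frac{|g_j|^2}{2L}\le(\sqrt u+\sqrt\pi)^2\le2E_j .
\end{equation}
The gradient step from $\hat K_j$ stays in $\cK$, and $G(K_{j+1})\le G(\hat K_j)\le a+15h$. This proves assertion 1.

For assertion 3, let $\varphi(\tau)=G(K_j+\tau p_j)$. We have
\[
G(K_{j+1})\le\varphi(\tau_j)-\frac{|g_j|^2}{2L},\qquad
\frac L2|p_{j+1}|^2\le\pi-(1-\tau_j)\varphi'(\tau_j)+\frac{|g_j|^2}{2L}.
\]
Hence $E_{j+1}-E_j\le\varphi(\tau_j)-\varphi(0)-(1-\tau_j)\varphi'(\tau_j)$. Integration by parts shows that the right side has mean zero. So $E_j$, stopped when the attempt ends, is a bounded supermartingale with $E_0=2h$.

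By \eqref{twosided} and $G(K_{j+1})\ge G(\hat K_j)-3|g_j|^2/(2L)$, we have $E_{j+1}\ge-8E_j\ge-64h$. The probability $P$ of overheating therefore satisfies $2h\ge8hP-64h(1-P)$, that is, $P\le11/12$.

The sum in \eqref{good} has mean $k/4$ and variance $k/48$. By Chebyshev's inequality it is below $k/8$ with probability at most $4/(3k)\le1/24$. Finally, $\frac1{12}-\frac1{24}-\frac1{48}=\frac1{48}$.
\end{proof}

\subsection{Descent away from the Exceptional Values}\label{sec:virial}

The source of acceleration is a discrete form of the virial identity of mechanics. Along a stalled attempt, the component of the momentum in the direction $-v$ would grow steadily, while the momentum itself stays small.

\begin{lemma}\label{lem:virial}
Let $\rho\ge\omega$, $K\in\mathbb B(Z,\rho)$ and $k=\lceil32\rho/\omega\rceil$. Let $\cV$ be given by Theorem \ref{thm:field} for $G$ and $U=\cK\cap\mathbb B(Z,331\rho)$. If $\dist(a,\cV)\ge1700\Gamma h$, then ${\rm MR}(G,K,h,k,70)$ succeeds with probability at least $3/4$.
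\end{lemma}
\begin{proof}
Suppose that an attempt stalls and satisfies \eqref{good}. Its path has length at most $10k\omega\le330\rho$, so it lies in $U$. Let $v$ be the field \eqref{field} for the level $a$, and put $v_j=v(\hat K_j)$ and $t=\dist(a,\cV)$. By Lemma \ref{lem:run},
\[
\langle g_j,v_j\rangle\ge t-17\Gamma h,\qquad|v_j-v_{j-1}|\le10\Gamma\omega,\qquad|v_j|\le662\Gamma\rho\le21\Gamma k\omega .
\]
Summation by parts gives
\begin{align*}
\frac k8(t-17\Gamma h)&\le\sum_{j<k}(1-\tau_j)\langle g_j,v_j\rangle=L\sum_{j<k}\langle p_j-p_{j+1},v_j\rangle\\
&=L\Big(\langle p_0,v_0\rangle-\langle p_k,v_{k-1}\rangle+\sum_{j=1}^{k-1}\langle p_j,v_j-v_{j-1}\rangle\Big)\\
&\le(168+40)\Gamma kL\omega^2=208\Gamma kh .
\end{align*}
Thus $t\le1681\Gamma h$, a contradiction. By Lemma \ref{lem:run}, each attempt therefore succeeds with probability at least $1/48$, and $(47/48)^{70}<1/4$.
\end{proof}

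\subsection{Negative Curvature Exploitation}\label{sec:nc}

Randomly perturbed momentum is known to find negative curvature \cite{JNJ}. Here the random $p_0$ serves as the perturbation, so no second procedure is needed. For a curvature tolerance $0<\gamma<L_1$, put
\begin{equation}\label{star}
k_*=\Big\lceil400\log(2d)\sqrt{2L/\gamma}\Big\rceil,\qquad
\omega_*=\min\Big\{\frac\epsilon{4L},\ \frac{\gamma}{7000\sqrt d\,L_2k_*^2}\Big\}.
\end{equation}

\begin{lemma}\label{lem:nc}
If $\omega\le\omega_*$ and $\lambda_1(\nabla^2G(K))<-\gamma/2$, then each attempt of length $k=k_*$ succeeds with probability at least $1/512$.
\end{lemma}
\begin{proof}
Let $e$ be a unit eigenvector of $\nabla^2G(K)$ with eigenvalue $-\lambda<-\gamma/2$, signed so that $\langle\nabla G(K),e\rangle\le0$. Put $q_j=\langle p_j,e\rangle$. A coordinate of a uniform unit vector has second moment $1/d$ and fourth moment at most $3/d^2$. By the Paley--Zygmund inequality and symmetry,
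\[
q_0\ge\frac{|p_0|}{2\sqrt d}=\frac\omega{\sqrt{2d}}
\]
with probability at least $3/32$. Since $\frac3{32}\cdot\frac1{48}=\frac1{512}$, it suffices to show that an attempt with this property and \eqref{good} cannot stall.

Suppose that it does. Integrating the Hessian along the path, which lies in $\cK$, gives
\begin{equation}\label{lin}
\big|g_j-\nabla G(K)-\nabla^2G(K)(\hat K_j-K)\big|\le\beta:=\tfrac12L_2(10k\omega)^2 .
\end{equation}
Let $w_j=\langle K_j-K,e\rangle-\beta/\lambda$ and $\hat w_j=w_j+\tau_jq_j$. Then $-\langle g_j,e\rangle\ge\lambda\hat w_j$, so
\[
w_{j+1}\ge(1+\lambda/L)\hat w_j,\qquad q_{j+1}\ge q_j+(1-\tau_j)(\lambda/L)\hat w_j .
\]
By \eqref{star}, $48\beta/\lambda\le4800L_2k^2\omega^2/\gamma\le\omega/\sqrt{2d}$. Hence $\hat w_0\ge0$, and by induction $w_j\ge0$ and $q_j\ge q_0$ for all $j\ge1$.

Put $\zeta=\sqrt{\gamma/(2L)}<1$ and $\Psi_j=q_j+\zeta w_j$. For $j\ge1$,
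\[
\Psi_{j+1}\ge\Psi_j+\zeta\big(\tau_jq_j+(1-\tau_j)\zeta w_j\big)\ge\big(1+\zeta\min\{\tau_j,1-\tau_j\}\big)\Psi_j .
\]
Using $\log(1+t)\ge t/2$ on $[0,1]$ and $k/8-1/2\ge k/10$, we obtain $\Psi_k\ge q_0\exp(\zeta k/20)$. On the other hand, Lemma \ref{lem:run} gives $\Psi_k\le(4+10\zeta k)\omega$. So $\exp(\zeta k/20)\le\sqrt{2d}\,(4+10\zeta k)$. This is false: since $\zeta k\ge400\log(2d)$, we have $\exp(\zeta k/100)>\sqrt{2d}$ and $\exp(\zeta k/25)>4+10\zeta k$.
\end{proof}

\subsection{An Acceleration Framework for the OLQR Problem}\label{sec:frame}

Lemma \ref{lem:virial} says nothing near an exceptional value, and the failure of a long run does not give a gradient of size $\epsilon$. When the runs fail, we therefore add a quadratic term centered at the current gain and pass to a smaller problem. Accumulating such terms is a known way to make the gradient of a convex function small \cite{AZ,LOZ}. Without convexity, the smaller problem may instead return a lower point, and then the larger problem resumes. The resulting recursion tree has bounded expected branching. We let the weights grow factorially so that the falling cost of a node outweighs any such branching factor.

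Fix $0<\epsilon\le\Delta/D$, $0<\gamma\le L_1$ and $\delta\in(0,1)$. If $\gamma<L_1$, take $k_*,\omega_*$ from \eqref{star}. If $\gamma=L_1$, the curvature condition holds automatically, and we take $k_*=0$ and $\omega_*=\epsilon/(4L)$. Define
\[
h_0=2\Delta,\qquad h_1=\frac{\epsilon D}{64},\qquad h_{s+1}=\frac{h_s}{s!}\quad(s\ge1),\qquad N=\min\{s\ge1:h_s\le L\omega_*^2\}.
\]
Let $\sigma_0=0$ and $\rho_0=D$, and set
\[
\sigma=\min\Big\{\frac\epsilon{400D},\frac\gamma{2(N!)^2}\Big\},\qquad\sigma_s=(s!)^2\sigma,\qquad\rho_s=\sqrt{\frac{2h_s}{\sigma_s}}\qquad(1\le s<N).
\]
Finally, let $\nu_*=\lceil512\log(h_0/(\delta h_N))\rceil$ if $\gamma<L_1$, and $\nu_*=1$ otherwise. The method is the call ${\rm Level}(0,f,\Ki)$ of Algorithm \ref{alg:level}.

\begin{algorithm}[ht]
\caption{Nested momentum for OLQR, ${\rm Level}(s,F,Z)$}\label{alg:level}
\begin{algorithmic}[1]
\State \textbf{Given}: depth $s$, admissible function $F$, gain $Z$ with $F(Z)\le f_0$
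\State \textbf{Result}: a gain $K$ with $F(K)\le F(Z)-h_s$, unless the whole method halts
\If{$s=N$}
\State $K\gets{\rm MR}(F,Z,h_N,k_*,\nu_*)$
\State \textbf{if} $K=\textsc{fail}$ \textbf{then} halt the whole method with output $Z$; \textbf{else return} $K$
\EndIf
\State $G\gets F+\frac{\sigma_s}2|\cdot-Z|^2$ and $K\gets Z$
\While{$F(K)>F(Z)-h_s$} \Comment{one round}
\For{$h\in\{4^ih_{s+1}:i=0,1,\dots\}$ with $h\le h_s/32$, in decreasing order}
\State $K'\gets{\rm MR}\big(G,K,h,\lceil32\rho_s\sqrt{L/h}\,\rceil,70\big)$; on success, leave the for loop
\EndFor
\State \textbf{if} no run succeeded in this round \textbf{then} $K'\gets{\rm Level}(s+1,G,K)$
\State $K\gets K'$
\EndWhile
\State \Return $K$
\end{algorithmic}
\end{algorithm}

We first record the invariants. Since
\begin{equation}\label{sumsigma}
\sum_{s<N}\sigma_s\le(N!)^2\sigma\le\gamma/2,
\end{equation}
all functions that occur are admissible. The added terms form a single isotropic quadratic, so a step of MR takes time $\cO(\Tg)$. Every target is at most $\Delta/16$, and every completed round at depth $s$ lowers $G$ by at least $h_{s+1}$. Hence \eqref{standing} always holds. At the start of each round,
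\begin{equation}\label{inv}
G(Z)-h_s<G(K)\le G(Z),\qquad|K-Z|\le\rho_s .
\end{equation}
For $s\ge1$, the last inequality follows from $\frac{\sigma_s}2|K-Z|^2=G(K)-F(K)<h_s$. For $s=0$, it follows from \eqref{data}. Also $h_s/32\le L\rho_s^2$, so $\omega\le\rho_s$ for every target at depth $s<N$.

\begin{lemma}\label{lem:branch}
There is a constant $\Gamma_2\ge2$, depending only on $\Gamma$, such that the following holds for each call at depth $s<N$, conditionally on the past. The expected number of calls that it makes to depth $s+1$ is at most $\Gamma_2$. The expected time of its own momentum runs is at most $\Gamma_2\Tg\rho_s\sqrt{L/h_{s+1}}$.
\end{lemma}
\begin{proof}
Write $h=h_{s+1}$, $\bar k=\rho_s\sqrt{L/h}$ and $\Gamma_1=1700\Gamma$. Take the set $\cV$ of Theorem \ref{thm:field} for $G$ and $\cK\cap\mathbb B(Z,331\rho_s)$, and adjoin the value $G(Z)$ to it. Define
\[
b(a)=\max\{h,\dist(a,\cV)/\Gamma_1\},\qquad w(a)=\sqrt{h/b(a)} .
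\]
Consider a round that starts with $G(K)=a$, and let $i\ge0$ satisfy $4^ih\le b(a)<4^{i+1}h$.

Suppose that $i\ge1$. By \eqref{inv}, $4^ih\le h_s/\Gamma_1$, so the targets $4^jh$ with $j\le i$ are all on the list. By Lemma \ref{lem:virial}, each of them, if tried, is met with conditional probability at least $3/4$. Consequently:
\begin{itemize}
\item the target $4^jh$ with $j<i$ is tried with probability at most $4^{j-i}$;
\item depth $s+1$ is called with probability at most $4^{-i}\le2w(a)$;
\item with probability at least $3/4$, the round lowers $G$ by at least $4^ih>b(a)/4$.
\end{itemize}
These statements are trivially true for $i=0$, if halting is counted as a decrease to $-\infty$. The target $4^jh$ costs time $\cO(\Tg2^{-j}\bar k)$. So the runs of this round take expected time
\[
\cO(\Tg\bar k)\Big(\sum_{j\ge i}2^{-j}+\sum_{j<i}4^{j-i}2^{-j}\Big)=\cO\big(\Tg\bar k\,w(a)\big).
\]

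It remains to bound the expected sum of $w(a)$ over the rounds. Let
\[
\Pi(a)=\int_{-\infty}^a\sqrt h\,b(t)^{-3/2}\,{\rm d}t .
\]
Each point of $\cV$ contributes at most $\int_\R\sqrt h\max\{h,|t|/\Gamma_1\}^{-3/2}{\rm d}t=6\Gamma_1$, so $0\le\Pi\le6\Gamma_1(\Gamma+1)$. The function $b$ is $1$-Lipschitz, so $b\le2b(a)$ on $[a-b(a)/4,a]$. A round therefore lowers $\Pi(G(K))$ in expectation by at least
\[
\frac34\cdot\frac{b(a)}4\cdot\sqrt h\,(2b(a))^{-3/2}\ge\frac{w(a)}{16}.
\]
Summing over the rounds gives $\mathbb E\sum w(a)\le96\Gamma_1(\Gamma+1)$, and both claims follow.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass} and \eqref{data}, let $0<\epsilon\le\Delta/D$, $0<\gamma\le L_1$ and $\delta\in(0,1)$. The method ${\rm Level}(0,f,\Ki)$ always halts, and it evaluates $f$ and $\nabla f$ only on $\cK$. Its output $K$ satisfies
\[
f(K)\le f_0,\qquad|\nabla f(K)|\le\epsilon,
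\]
and, with probability at least $1-\delta$, also $\lambda_1(\nabla^2f(K))\ge-\gamma$.
\begin{enumerate}
\item If $\gamma=L_1$, the expected time is at most
\begin{equation}\label{first}
c\,\Tg\sqrt{\frac{L_1D}\epsilon},\qquad c=c(n,m,r).
\end{equation}
\item In general, let $\Theta=L_1D/\epsilon+(L_1+L_2D)/\gamma$. For every $\eta>0$, the expected time is at most
\begin{equation}\label{second}
c_\eta\Tg\Big(\sqrt{\frac{L_1D}\epsilon}+\Theta^\eta\sqrt{\frac{L_1}\gamma}\,\log\frac2\delta\Big),\qquad c_\eta=c_\eta(n,m,r).
\end{equation}
\end{enumerate}
In particular, as $\epsilon\to0$ the expected time is $\cO(\epsilon^{-1/2})$ for $\gamma=\sqrt{L_2\epsilon}$, and also for $\gamma=\epsilon^\theta$ with any fixed $\theta\in(0,1)$.
\end{theorem}
\begin{proof}
\emph{Termination.} By \eqref{inv}, a call at depth $1\le s<N$ has at most $h_s/h_{s+1}=s!$ rounds. The call at depth $0$ has at most $1+\Delta/h_1\le h_0/h_1$ rounds. It cannot return, since $f$ cannot decrease by $2\Delta$. So the method halts, after at most $h_0/h_N$ calls at depth $N$. Lemma \ref{lem:run} confines all evaluations to $\cK$.

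\emph{The output.} Let $Z_s$ be the argument of the call at depth $s$ that is active at halting. The output is $Z_N$, and the function at depth $N$ is
\[
F=f+\sum_{s=1}^{N-1}\frac{\sigma_s}2|\cdot-Z_s|^2 .
\]
We have $f(Z_N)\le F(Z_N)\le f_0$. The last run failed and $E_0=2h_N$, so its index $0$ was quiet. Lemma \ref{lem:run} gives $|\nabla F(Z_N)|\le\sqrt2L\omega_*\le\epsilon/2$.

For $s\ge1$ we have $\rho_{s+1}/\rho_s=1/((s+1)\sqrt{s!})\le1/2$. Hence \eqref{inv} gives $|Z_N-Z_s|\le2\rho_s$, and
\[
|\nabla F(Z_N)-\nabla f(Z_N)|\le2\sum_{s=1}^{N-1}\sigma_s\rho_s
\le2\sqrt{2\sigma h_1}\sum_{s\ge1}\frac{s!}{\sqrt{1!\,2!\cdots(s-1)!}} .
\]
The series has sum less than $27$, and $\sqrt{\sigma h_1}\le\epsilon/160$. So the right side is less than $\epsilon/2$, and $|\nabla f(Z_N)|\le\epsilon$.

The curvature claim is automatic if $\gamma=L_1$. Otherwise, consider a call at depth $N$ whose argument satisfies $\lambda_1(\nabla^2f(Z))<-\gamma$. By \eqref{sumsigma}, $\lambda_1(\nabla^2F(Z))<-\gamma/2$. By Lemma \ref{lem:nc}, this call halts with conditional probability at most $\exp(-\nu_*/512)\le\delta h_N/h_0$. A union bound over the calls proves the claim.

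\emph{Time.} By Lemma \ref{lem:branch}, the expected number of calls at depth $s$ is at most $\Gamma_2^s$. We have
\[
\rho_0\sqrt{L/h_1}=8\sqrt{LD/\epsilon},\qquad\rho_s\sqrt{L/h_{s+1}}=\sqrt{2L/(\sigma\,s!)}\quad(s\ge1).
\]
The expected time is therefore
\[
\cO(\Tg)\Big(\Gamma_2\sqrt{\frac{LD}\epsilon}+\sqrt{\frac L\sigma}\sum_{s\ge1}\frac{\Gamma_2^{s+1}}{\sqrt{s!}}+\Gamma_2^N(k_*+1)\nu_*\Big).
\]
The series converges, and $\sqrt{L/\sigma}\le20\sqrt{LD/\epsilon}+N!\sqrt{2L/\gamma}$. Thus, up to a factor depending on $(n,m,r)$, the expected time is at most
\begin{equation}\label{total}
\Tg\Big(\sqrt{L_1D/\epsilon}+N!\,\nu_*\sqrt{L_1/\gamma}\Big).
\end{equation}

Let $M=\max\{1,h_1/(L\omega_*^2)\}$. The minimality of $N$ gives $\prod_{i=1}^{N-2}i!\le M$. Since $\log N!=o(\sum_{i\le N-2}\log i!)$, for each $\eta'>0$ we have $N!\le c(\eta')M^{\eta'}$. Note also that $\epsilon\le\Delta/D\le L_1D$.

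If $\gamma=L_1$, then $M\le L_1D/\epsilon$ and $\nu_*=1$. Taking $\eta'=1/2$ in \eqref{total} gives \eqref{first}.

If $\gamma<L_1$, then \eqref{star} gives, with constants $c_d,c_d'$ depending only on $d$,
\[
M\le\frac{L_1D}\epsilon+c_d\,\frac\epsilon{L_1D}\Big(\frac{L_2D}\gamma\Big)^2\Big(\frac{L_1}\gamma\Big)^2\le c_d'\Theta^4 .
\]
Moreover $h_0/h_N\le128\,\Theta MN!$, so $\nu_*$ is at most a constant depending on $d$ times $\log(\Theta/\delta)$. Taking $\eta'=\eta/8$ in \eqref{total} gives \eqref{second}.
\end{proof}

\begin{remark}
The plant enters \eqref{first} only through its dimensions, $L_1$ and $D$. No \L ojasiewicz exponent, Hessian gap or time to reach a basin appears. These quantities can be arbitrarily unfavorable while the data stay bounded; Section \ref{sec:ex} gives such a family.
\end{remark}

\subsection{A Dimension-free Bound}\label{sec:free}

The factor $c$ may be large. We now show that \eqref{old} need not be given up, and that it too holds, in expectation, without assumptions on the iterates. The rate is not new, and the argument combines averaging as in \cite{LL,CMO} with the curvature step of \cite{CDHS18}.

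In this subsection only, Hessian-vector products are allowed at cost $\Tg$. We use the following fact (\cite{CDHS18}; \cite[Lemma 8]{FN}). For $K\in\cK$ and $0<\alpha\le L_1$, one can compute in time $\cO(\Tg\sqrt{L_1/\alpha}\log(2d/\delta'))$ a unit vector $e$ such that $e^\T\nabla^2f(K)e\le\lambda_1(\nabla^2f(K))+\alpha/2$ with probability at least $1-\delta'$.

\begin{theorem}\label{thm:free}
Under Assumption \ref{ass} and \eqref{data}, let $0<\epsilon\le\min\{L_1^2/L_2,L_2f_0/L_1\}$. Put $\alpha=\sqrt{L_2\epsilon}$ and $\Xi=1+12\Delta L_2^2/\alpha^3$. There is a method, evaluating $f$ and its derivatives only on $\cK$, whose output satisfies $|\nabla f|\le\epsilon$ and, with probability at least $1-\delta$, $\nabla^2f\succeq-2\alpha I$. Its expected time is $\cO(\Tg\,\Xi\sqrt{L_1/\alpha}\log(2d\,\Xi/\delta))$, with an absolute constant.
\end{theorem}
\begin{proof}
Let $\rho=\alpha/(2L_2)$, $k=\lceil32\sqrt{L_1/\alpha}\rceil$, $\omega=\rho/(10k)$ and $h=L\omega^2$. Then $L\rho^2\le f_0/2$, so $h\le f_0/16$, and $h$ is at least an absolute multiple of $\alpha^3/L_2^2$. Starting from $\Ki$, repeatedly make one attempt with $G=f$ from the current gain $K$, and move whenever it succeeds.

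Suppose that an attempt stalls and satisfies \eqref{good}. Let $\bar K$ and $\bar g$ be the averages of the $\hat K_j$ and of the $g_j$ with weights proportional to $1-\tau_j$. Then
\[
|\bar K-K|\le\rho,\qquad|\bar g|\le8L|p_0-p_k|/k\le64L\omega/k\le\epsilon/2 .
\]
Since $|\nabla f(K)|\le\sqrt2L\omega\le L\rho/2$, Lemma \ref{lem:safe} gives $[K,\bar K]\subset\cK$. Averaging \eqref{lin} and applying Taylor's formula on this segment, we get $|\nabla f(\bar K)-\bar g|\le L_2\rho^2=\epsilon/4$.

In this case, compute $e$ at $K$ with $\delta'=\delta/\Xi$, signed so that $\langle\nabla f(K),e\rangle\le0$. If $e^\T\nabla^2f(K)e>-\alpha/2$, output $\bar K$. Unless the computation of $e$ failed, $\lambda_1(\nabla^2f(\bar K))\ge-\alpha-L_2\rho\ge-2\alpha$. Otherwise move to $K+(\alpha/L_2)e$. As in Lemma \ref{lem:safe}, the bound $f(K+te)-f(K)\le-\alpha t^2/4+L_2t^3/6$ keeps this segment in $\cK$, and $f$ decreases by at least $\alpha^3/(12L_2^2)$.

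Thus at most $\Xi$ vectors $e$ are computed. By Lemma \ref{lem:run}, each attempt leads to a move or to the output with probability at least $1/48$. So the expected number of attempts is $\cO(\Xi)$.
\end{proof}

For $\epsilon\le\Delta^{2/3}L_2^{1/3}$, as assumed in \cite{FN}, this time is of the order \eqref{old}. Alternating the steps of the two methods, with $\gamma=\alpha$ and failure probability $\delta/2$ for each, attains the smaller of the two bounds up to an absolute factor.

\section{Accelerated Optimization of the SLQR Problem}

Let $C=I$, and let $K^*$ be the unique optimal gain. On $\{f\le f_0\}$ the PL condition and quadratic growth hold with an explicit constant $\mu>0$ (\cite{FP}; \cite[Theorem 2 and Section 4.1]{FN}):
\begin{equation}\label{pl}
\frac\mu2|K-K^*|^2\le f(K)-f(K^*)\le\frac{|\nabla f(K)|^2}{2\mu}.
\end{equation}
In particular $\kappa:=L_1/\mu\ge1$.

\begin{theorem}\label{thm:slqr}
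From any $\Ki\in\cS$ and for any $0<\epsilon<\Delta$, restarting Algorithm \ref{alg:level} yields a gain with $f(K)-f(K^*)\le\epsilon$ in expected time at most $c\,\Tg\sqrt\kappa\,\lceil\log(\Delta/\epsilon)\rceil$, where $c=c(n,m)$.
\end{theorem}
\begin{proof}
By \eqref{pl}, $D=\sqrt{8\Delta/\mu}$ satisfies \eqref{data}. Apply Theorem \ref{thm:main} with $\gamma=L_1$ and gradient tolerance $\Delta/D$. The expected time is at most $c\,\Tg\sqrt{8\kappa}$, and by \eqref{pl} the output $K$ has gap at most $\Delta/16$. Restart from $K$ with $\Delta$ replaced by $\min\{\Delta/16,f(K)\}$. The constants $L_1$ and $\mu$ remain valid because $f(K)\le f_0$.
\end{proof}

\section{An Example}\label{sec:ex}

We now show that momentum cannot improve the exponent $1/2$, even for plants of fixed size with bounded data.

\begin{definition}
A method is \emph{$b$-inertial} if each gain that it queries or outputs lies within distance $b\sqrt{\Delta/L_1}$ of the convex hull of $\Ki$ and the gains queried before.
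\end{definition}

This says that the kinetic energy is bounded by a multiple of the available decrease of the cost. It covers every iteration started at rest for which $f(K_j)+b^{-2}L_1|K_j-K_{j-1}|^2$ does not increase. Algorithm \ref{alg:level} is $2$-inertial. Indeed, each of the two moves in \eqref{step} has length at most $6\omega\le6\sqrt{\Delta/(32L_1)}$, and $L_1|K_j'-K_j|^2\le G(K_j)-G(K_j')\le2\Delta$.

\begin{example}\label{ex}
Let $n=4$, $m=r=3$, $Q=\Sigma=I$, $R=I$, and
\[
\dot x_1=x_2,\qquad\dot x_2=u_1,\qquad\dot x_3=u_2,\qquad\dot x_4=u_3,\qquad y=(x_1,x_3,x_4).
\]
This is a double integrator with measured position and two controller states.
\end{example}

\begin{theorem}\label{thm:lower}
There are constants $c_0,L_1,D>0$ with the following property. For every sufficiently small $\epsilon$, there are a perturbation of $Q$ or $\Sigma$ of order $\epsilon$ in Example \ref{ex}, a gain $\Ki$ and a number $\Delta\ge\epsilon D$, satisfying \eqref{data}, for which every $b$-inertial method needs at least $c_0b^{-1}\epsilon^{-1/2}-1$ queries to output an $\epsilon$-stationary point.
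\end{theorem}
\begin{proof}
The feedback $u_1=-3x_1+8x_3$, $u_2=x_1-3x_3$, $u_3=-x_4$ has characteristic polynomial $(s+1)^4$. So $\cS\neq\emptyset$, and by Lemma \ref{lem:basic} the cost $f$ of Example \ref{ex} has a global minimizer. Take it as $\Ki$.

Let $O_\phi$ be the plane rotation by $\phi$, and put $T_\phi={\rm diag}(I_2,O_\phi)=\exp(\phi J)$ and $P_\phi={\rm diag}(1,O_\phi)$. Replacing $K$ by $K^\phi=P_\phi KP_\phi^\T$ conjugates $A_K$, $X_K$ and $Y_K$ by $T_\phi$. Hence $f(K^\phi)=f(K)$.

A gain fixed by all rotations is block diagonal. It gives $\ddot x_1=-K_{11}x_1$ and is not stabilizing. So $\Ki$ is not fixed. By stationarity, $\Ki=B^\T XYC^\T(CYC^\T)^{-1}$, where $X,Y$ are evaluated at $\Ki$. Therefore at least one of $X,Y$ does not commute with $J$. Denote the corresponding function of $K$ by $W_K$, and let
\[
V=JW_{\Ki}-W_{\Ki}J .
\]
This matrix is symmetric and nonzero.

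Replace $\Sigma$ (if $W=X$) or $Q$ (if $W=Y$) by $I+tV$, where $0<t\|V\|\le1/2$. By Lemma \ref{lem:basic}, the new cost is $f_t(K)=f(K)+t\Tr(VW_K)$, and $|f_t-f|\le t\|V\|f$. Hence
\[
f_t(\Ki)-\min f_t\le2t\|V\|f(\Ki),\qquad\{f_t\le2f_t(\Ki)\}\subset\{f\le6f(\Ki)\}.
\]
So $L_1,L_2,D$ can be chosen independently of $t$. Moreover,
\[
\frac{\rm d}{{\rm d}\phi}\Big|_{\phi=0}f_t(K^\phi)=t\Tr\big(V(JW_K-W_KJ)\big),
\]
which equals $t|V|^2$ at $\Ki$. By continuity, there are $c_1,\rho>0$, independent of $t$, such that $|\nabla f_t|\ge c_1t$ on $\mathbb B(\Ki,\rho)\subset\cS$.

Take $t=2\epsilon/c_1$ and $\Delta=c_2\epsilon$, with $c_2=\max\{D,4\|V\|f(\Ki)/c_1\}$. For small $\epsilon$, \eqref{data} holds for $f_t$, and the ball contains no $\epsilon$-stationary point. After $k$ queries, the output of a $b$-inertial method is within $(k+1)b\sqrt{c_2\epsilon/L_1}$ of $\Ki$. This distance must exceed $\rho$.
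\end{proof}

\section{Conclusion}

For plants of given dimensions, momentum finds stationary points of the OLQR cost at the rate of smooth convex optimization, and no inertial method has a better exponent. Three questions remain. First, how does $\Gamma$ grow? In particular, is it polynomial in $n$ for a fixed size of the gain? Second, can the factor $\Theta^\eta$ in \eqref{second} be replaced by a logarithm? Third, does the rate survive when costs and gradients are estimated from sampled trajectories?

\section{Appendix}
\subsection{Proof of Theorem \ref{thm:field}}\label{sec:app}

We use standard facts on semialgebraic sets \cite{BCR}. Projection does not raise dimension. The frontier $\overline E\setminus E$ of a nonempty set $E$ has smaller dimension than $E$. If $E\subset\R^l\times\R$ has dimension at most $l$, then its fibers over a dense subset of $\R^l$ are finite, of uniformly bounded size.

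The one deep ingredient is the existence of Lipschitz stratifications. They were introduced by Mostowski \cite{Most}. Their characterization by extension of vector fields is due to Parusi\'nski \cite[Proposition 1.5]{Par}, and their existence in the form below is proved in \cite{NV}.

\begin{lemma}[\cite{Par,NV}]\label{lem:strat}
Let $\cX$ be a compact semialgebraic set, and let finitely many semialgebraic subsets of it be given. There are a constant $c$ and a finite partition of $\cX$ into semialgebraic manifolds, called strata, with the following properties. Each given subset is a union of strata. The union $\cX^j$ of the strata of dimension at most $j$ is closed. If $\cX^{j-1}\subset W\subset\cX^j$, then every vector field on $W$ that is tangent to the strata, $\ell$-Lipschitz and bounded by $\ell'$ extends to a $c(\ell+\ell')$-Lipschitz field on $\cX^j$ tangent to the strata.
\end{lemma}

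Stratifications that are uniform in a parameter are constructed in \cite{HY}. We derive the uniformity that we need from Lemma \ref{lem:strat} by two rescalings. The first one collapses the space of gains.

\begin{lemma}\label{lem:lift}
Let $\mathcal D\subset\R^p\times\R^d$, $p\ge1$, be bounded, open and semialgebraic, and let $\Phi(b,\xi)$ be a $C^1$ semialgebraic function on $\mathcal D$. There are a constant $c_*$ and a nonempty compact semialgebraic set $\Omega\subset\R^p$ of dimension less than $p$ such that the following holds. For every $b\notin\Omega$, every $e\in\R^p$ and every nonempty compact $U$ with $\{b\}\times U\subset\mathcal D$, some field $v:U\to\R^d$ satisfies
\[
|v|\le\Lambda,\qquad\Lip(v)\le\Lambda,\qquad
\big|\langle\nabla_b\Phi,e\rangle+\langle\nabla_\xi\Phi,v\rangle\big|\le\Lambda|\Phi|\ \text{ on }\{b\}\times U,
\]
where $\Lambda=c_*|e|/\dist(b,\Omega)$.
\end{lemma}
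\begin{proof}
In this proof, the implied constants depend only on $\mathcal D$ and $\Phi$. Use coordinates $(b,s,y,w)\in\R^p\times\R\times\R^d\times\R$. Let $\cX$ be a closed cube centered at the origin whose interior contains all points $(b,0,0,0)$ with $(b,\xi)\in\mathcal D$ for some $\xi$. Apply Lemma \ref{lem:strat} to the intersections of $\cX$ with
\[
\mathcal A=\{s=0,\,y=0,\,w=0\},\qquad\mathcal H=\{w=0\},
\]
\[
\mathcal G=\{(b,s,s\xi,s^2\Phi(b,\xi)):s>0,\ (b,\xi)\in\mathcal D\}.
\]
Let $\Omega$ be the projection of $\cX^{p-1}$ to $\R^p$, together with the origin.

Fix $b,e,U$ as in the statement. The point $o=(b,0,0,0)$ lies in $\mathcal A$ but not in $\cX^{p-1}$. So its stratum is a $p$-dimensional subset of $\mathcal A$, and $(e,0,0,0)$ is tangent to it. Define $V=0$ on $\cX^{p-1}$ and $V(o)=(e,0,0,0)$. This field is bounded by $|e|$ and has Lipschitz constant at most $|e|/\dist(b,\Omega)$. Extend it successively to $\cX^p,\cX^{p+1},\dots,\cX$. As $\cX$ is bounded, we obtain a field $V=(V_b,V_s,V_y,V_w)$ that is tangent to the strata and $\ell$-Lipschitz, with $\ell=\cO(|e|/\dist(b,\Omega))$.

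For $\xi\in U$, put $P_s(\xi)=(b,s,s\xi,s^2\Phi(b,\xi))$. The function $\Phi(b,\cdot)$ is bounded and Lipschitz on the compact set $U$. So for all sufficiently small $s>0$, the map $P_s$ takes values in $\cX$, is $2s$-Lipschitz, and satisfies $|P_s-o|=\cO(s)$. Evaluating $V$ at $P_s(\xi)$, we get
\[
|V_b-e|+|V_s|+|V_y|=\cO(\ell s),\qquad|V_w|\le\ell s^2|\Phi| .
\]
The last bound holds because $V_w$ vanishes on $\mathcal H\cap\cX$, which is a union of strata.

Define $v^s(\xi)=(V_y-\xi V_s)/s$. The functions $V_y/s$ and $V_s/s$ are $\cO(\ell)$ in size and $2\ell$-Lipschitz in $\xi$. Hence $|v^s|$ and $\Lip(v^s)$ are $\cO(\ell)$.

The stratum through $P_s(\xi)$ lies in $\mathcal G$, which is the graph of the $C^1$ function $w=s^2\Phi(b,y/s)$. Tangency to this graph means that
\[
V_w=2s\Phi V_s+s^2\big(\langle\nabla_b\Phi,V_b\rangle+\langle\nabla_\xi\Phi,v^s\rangle\big).
\]
Therefore $|\langle\nabla_b\Phi,V_b\rangle+\langle\nabla_\xi\Phi,v^s\rangle|=\cO(\ell|\Phi|)$. Let $s\to0$. Then $V_b\to e$, and by the Arzel\`a--Ascoli theorem a subsequence of $v^s$ converges to the required field.
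\end{proof}

The second rescaling collapses the axis of values. It replaces the distance to $\Omega$, which may be small for a nearly degenerate plant, by a distance between values of one and the same function.

\begin{proof}[Proof of Theorem \ref{thm:field}]
Let $\theta$ list the plant data $(A,B,C,Q,R,\Sigma)$, the coefficients of an arbitrary polynomial $q$ of degree at most two, a center $Z\in\R^d$, a radius $\rho>0$, an offset $a_0\in\R$ and a scale $H>0$. These parameters range over an open semialgebraic subset of some $\R^l$. We make it bounded by applying $t\mapsto t/\sqrt{1+t^2}$ to each coordinate. The function
\[
\tilde G_\theta(\xi)=\frac{(f+q)(Z+\rho\xi)-a_0}H
\]
is smooth and semialgebraic in $(\theta,\xi)$ on the bounded open semialgebraic set
\[
\mathcal E=\{(\theta,\xi):|\xi|<2,\ A-B(Z+\rho\xi)C\text{ is Hurwitz}\}.
\]
Apply Lemma \ref{lem:lift} with $p=l+2$, $b=(\theta,\lambda,u)$ and
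\[
\Phi=\tilde G_\theta(\xi)-u/\lambda\qquad\text{on}\qquad\{(\theta,\xi)\in\mathcal E,\ 0<\lambda<1,\ -\lambda<u<2\lambda\}.
\]
The resulting $\Omega$ and $c_*$ depend only on $(n,m,r)$.

First, we define the exceptional values. The set
\[
\Omega'=\{(\theta,\lambda,a):\lambda>0,\ a\in[-1,2],\ (\theta,\lambda,\lambda a)\in\Omega\}
\]
has dimension at most $l+1$. The set $\overline{\Omega'}\cap\{\lambda=0\}$ lies in its frontier, so it has dimension at most $l$. Hence there is $N_0=N_0(n,m,r)$ such that
\[
\cV_\theta=\{0,1\}\cup\{a:(\theta,0,a)\in\overline{\Omega'}\}\subset[-1,2]
\]
has at most $N_0$ elements for a dense set of $\theta$. Call these parameters generic.

Next, let $\theta$ be generic, $a\in[0,1]$ and $t=\dist(a,\cV_\theta)\le1/2$. If $t>0$, we claim that
\begin{equation}\label{far}
\dist\big((\theta,\lambda,\lambda a),\Omega\big)\ge\lambda t/8\qquad\text{for all sufficiently small }\lambda>0 .
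\end{equation}
Otherwise there are $\lambda_i\to0$ and points $(\theta_i,\lambda_i',u_i)\in\Omega$ within $\lambda_it/8$ of $(\theta,\lambda_i,\lambda_ia)$. Then $\lambda_i'\ge7\lambda_i/8$ and
\[
\Big|\frac{u_i}{\lambda_i'}-a\Big|\le\frac{|u_i-\lambda_ia|+a|\lambda_i-\lambda_i'|}{\lambda_i'}\le\frac{2t}7 .
\]
So $(\theta_i,\lambda_i',u_i/\lambda_i')\in\Omega'$, and a limit point of this sequence gives an element of $\cV_\theta$ within $2t/7$ of $a$. This contradiction proves \eqref{far}.

Let $\tilde U$ be a nonempty compact set with $\{\theta\}\times\tilde U\subset\mathcal E$. Use Lemma \ref{lem:lift} at $b=(\theta,\lambda,\lambda a)$, with $\lambda$ small and $e=(0,0,\lambda t)$. Since $\langle\nabla_b\Phi,e\rangle=-t$, we obtain a field $\tilde v$ on $\tilde U$ with
\begin{equation}\label{normalized}
|\tilde v|\le8c_*,\qquad\Lip(\tilde v)\le8c_*,\qquad\big|\langle\nabla\tilde G_\theta,\tilde v\rangle-t\big|\le8c_*|\tilde G_\theta-a| .
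\end{equation}
If $t=0$, then \eqref{normalized} holds with $\tilde v=0$.

Now let $\theta$ be arbitrary, with $\{\theta\}\times\tilde U\subset\mathcal E$, and choose generic $\theta_i\to\theta$. For large $i$ we have $\{\theta_i\}\times\tilde U\subset\mathcal E$, and $\tilde G_{\theta_i}$ and its gradient converge uniformly on $\tilde U$. Along a subsequence, $\cV_{\theta_i}$ converges in Hausdorff distance to a set $\tilde\cV$ with at most $N_0$ elements. For each $a\in[0,1]$, the Arzel\`a--Ascoli theorem then gives \eqref{normalized} for $\theta$, with $t=\dist(a,\tilde\cV)$.

Finally, let $G$ and $U$ be as in the theorem. If $G$ is constant on $U$, take $\cV=G(U)$ and $v=0$. Otherwise choose
\[
Z\in U,\qquad\rho=\diam U,\qquad a_0=\min_UG,\qquad H=\max_UG-a_0,\qquad\tilde U=(U-Z)/\rho .
\]
Put $\cV=a_0+H\tilde\cV$. For $a\in G(U)$, take the field $\tilde v$ of the level $(a-a_0)/H$ and set $v(K)=\rho\,\tilde v((K-Z)/\rho)$. Then \eqref{normalized} becomes \eqref{field} with $\Gamma=\max\{N_0,8c_*\}$.
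\end{proof}

\begin{thebibliography}{99}\small
\bibitem{FN} L. Feng and Y.-H. Ni, Accelerated optimization landscape of linear-quadratic regulator, arXiv:2307.03590.
\bibitem{FP} I. Fatkhullin and B. Polyak, Optimizing static linear feedback: gradient method, \emph{SIAM J. Control Optim.} 59 (2021).
\bibitem{Fazel} M. Fazel, R. Ge, S. Kakade and M. Mesbahi, Global convergence of policy gradient methods for the linear quadratic regulator, \emph{ICML}, 2018.
\bibitem{CDHS18} Y. Carmon, J. Duchi, O. Hinder and A. Sidford, Accelerated methods for nonconvex optimization, \emph{SIAM J. Optim.} 28 (2018).
\bibitem{CDHS17} Y. Carmon, J. Duchi, O. Hinder and A. Sidford, ``Convex until proven guilty'': dimension-free acceleration of gradient descent on non-convex functions, \emph{ICML}, 2017.
\bibitem{LL} H. Li and Z. Lin, Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity, arXiv:2201.11411.
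\bibitem{Zhou} D. Zhou, Sharp first-order lower bounds for higher-order smooth nonconvex optimization, arXiv:2606.05438.
\bibitem{ZSS} H. Zhou, M. Sugiyama and T. Suzuki, Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds, arXiv:2610.02791.
\bibitem{Josz} C. Josz, Global convergence of the gradient method for functions definable in o-minimal structures, \emph{Math. Program.} 202 (2023).
\bibitem{JLL} C. Josz, L. Lai and X. Li, Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients, arXiv:2307.03331.
\bibitem{ZWL} Y. Zhou, Z. Wang and Y. Liang, Convergence of cubic regularization for nonconvex optimization under KL property, \emph{NeurIPS}, 2018.
\bibitem{Most} T. Mostowski, Lipschitz equisingularity, \emph{Dissertationes Math.} 243 (1985).
\bibitem{Par} A. Parusi\'nski, Lipschitz properties of semi-analytic sets, \emph{Ann. Inst. Fourier} 38 (1988), 189--213.
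\bibitem{NV} N. Nguyen and G. Valette, Lipschitz stratifications in o-minimal structures, \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 49 (2016), 399--421.
\bibitem{HY} I. Halupczok and Y. Yin, Lipschitz stratifications in power-bounded o-minimal fields, \emph{J. Eur. Math. Soc.} 20 (2018), 2717--2767.
\bibitem{LS} L. Lai and M. Song, On the diameter of subgradient sequences in o-minimal structures, arXiv:2511.06868.
\bibitem{CS} E. Chzhen and S. Schechtman, On convergence rates of subgradient descent on semialgebraic functions, arXiv:2604.17060.
\bibitem{YFL} P. Yue, C. Fang and Z. Lin, On the lower bound of minimizing Polyak--\L ojasiewicz functions, \emph{COLT}, 2023.
\bibitem{FY} Z. Feng and H. Yuan, Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak--\L ojasiewicz inequality, arXiv:2603.21516.
\bibitem{HSS} O. Hinder, A. Sidford and N. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, \emph{COLT}, 2020.
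\bibitem{GW} K. Gupta and S. Wojtowytsch, Nesterov acceleration in benignly non-convex landscapes, arXiv:2410.08395.
\bibitem{Her} J. Hermant, Acceleration for Polyak--\L ojasiewicz functions with a gradient aiming condition, arXiv:2602.10022.
\bibitem{Even} M. Even et al., A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip, arXiv:2106.07644.
\bibitem{HADHRW} J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, A. Rondepierre and I. Waldspurger, Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization, arXiv:2602.05504.
\bibitem{CMO} A. Cutkosky, H. Mehta and F. Orabona, Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion, \emph{ICML}, 2023.
\bibitem{JNJ} C. Jin, P. Netrapalli and M. Jordan, Accelerated gradient descent escapes saddle points faster than gradient descent, \emph{COLT}, 2018.
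\bibitem{AZ} Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, \emph{NeurIPS}, 2018.
\bibitem{LOZ} G. Lan, Y. Ouyang and Z. Zhang, Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization, preprint, 2023.
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, Springer, 2006.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\end{thebibliography}

\end{document}
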